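\documentclass[review]{elsarticle}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\sN}{\mathcal{N}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{On noise-induced observability: reconstructing a strongly connected noise layer from a single node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise whose intensity depends on the disagreement between neighbors can synchronize a network, and it has been proposed as a way of hiding the nodes' states at the same time. We prove that independent noise of this kind reveals them. We consider scalar nodes with arbitrary unknown drifts, driven by independent Brownian motions through a strongly connected directed noise layer. The noise variances are unknown real-analytic functions of the relative states. They vanish at consensus and obey sign and nondegeneracy conditions that hold for every diffusive coupling with positive weights. We show that the exact path of {\em one} node, over any time interval not spent entirely at consensus, almost surely determines the number of nodes, the graph of the layer, the variance functions and the states of all nodes, up to relabelling. Neither the graph nor the weights need to be generic. We then show that layers of this class can be designed to induce synchronization, and we give the reconstruction explicitly for a collective decision process.
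\end{abstract}

\end{frontmatter}

\section{Introduction}

Agents that synchronize or reach consensus must react to each other, and every reaction carries information. How much a participant can learn from its own trajectory is therefore a basic question, both for those who want to protect a network and for those who want to monitor it. For noise-free linear consensus the answer is limited. A node sees only the observable part of the state, every symmetry of the graph that fixes the node creates an unobservable subspace \cite{Rah_09}, and identifying the weights requires a suitable set of measured nodes \cite{Waa_18}. Noise is usually expected to limit this knowledge further. Additive noise is the basis of the discrete-time privacy mechanisms in \cite{Hua_12}, \cite{Mo_17}, \cite{Noz_17}. Recent work asks whether the noise inherent in communication can play the same role in discrete time \cite{Ma_26}, and how the topology itself can be concealed \cite{Li_26}.

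In continuous time, exact synchronization calls for noise that disappears when the nodes agree. Such state-dependent noise arises in models of fading channels and quantized measurements \cite{Ni_13}, \cite{Li_14}. Russo and Shorten \cite{Rus_16} turned it into a design tool. They added a {\em noise layer} to a network of nonlinear nodes and gave conditions under which the layer induces synchronization. One of their two motivations was privacy: the layer should coordinate the nodes while preventing each of them from knowing the exact state of its neighbors. They proved the synchronization statement, but did not analyze privacy.

In this paper we answer the privacy question for a node that records its own state exactly. Our main result, Theorem \ref{thm:main}, concerns nodes driven by independent Brownian motions, as in the general model and in the decision model of \cite{Rus_16}. Suppose that the layer is strongly connected and that its variances are analytic and of diffusive type, in the sense of Definition \ref{def:layer}. Then an arbitrarily short piece of the path of one node, taken away from consensus, determines {\em the whole layer and the whole state}, up to relabelling. The node need not know the size of the network, the nonlinearities in the noise, or anything about the drifts. Symmetry, which hides a linear subspace in the noise-free case, now hides only the names of the nodes. In the scalar measurement noise model of \cite{Li_14}, the layer is the communication graph, so that this graph is revealed too.

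Two shorter results complete the picture. Theorem \ref{thm:sync} shows that every strongly connected graph carries a layer of our class that induces synchronization without deterministic coupling. Theorem \ref{thm:common} treats the control layer of \cite{Rus_16}, in which all nodes share one Brownian motion. There a node that knows the layer learns the observable part of the state in the sense of Kalman.

It is known in filtering theory that the quadratic variation of an observation confines the hidden state to a level set \cite{Joa_97}, \cite{Cri_09}. This is the closest earlier work and our starting point. Iterating the quadratic variation gives an analogue of the observability rank condition of \cite{Her_77}. The difficulty is to show that the condition holds for {\em every} graph and all weights in our class, and that the remaining ambiguity is a permutation. For the first task we adapt an idea from the geometry of equidistant foliations of Euclidean space \cite{Bol_07}, \cite{Men_20}, and combine it with a finite-time blow-up argument. The second begins with the classical argument for the uniqueness of minimal realizations \cite{Sus_77}.

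Sections \ref{sec:prel} and \ref{sec:problem} contain the tools and the model. Section \ref{sec:main} derives the reconstruction theorem from the rank condition, which is proved in Section \ref{sec:rank}. The hypotheses are discussed in Section \ref{sec:remarks}. Section \ref{sec:sync} deals with layers that induce synchronization, and Section \ref{sec:decision} with collective decisions.

\section{Mathematical Preliminaries}\label{sec:prel}

\subsection{Notation}
The Euclidean norm of a vector and the Frobenius norm of a matrix are denoted by $\abs{\cdot}$. We write $1_N$ for the vector of ones, and call its multiples {\em consensus states}. Inequalities between vectors are componentwise. The derivative with respect to the $k$-th variable is $\partial_k$, and $\partial_v$ is the derivative along a constant vector $v$.

A {\em bracket} is an operation $\Theta(\phi,\psi)=\sum_k\theta_k\,\partial_k\phi\,\partial_k\psi$ whose coefficients $\theta_k$ are functions. We will use the identity
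\begin{equation}\label{eqn:lie}
\partial_v\big(\Theta(\phi,\psi)\big)-\Theta(\partial_v\phi,\psi)-\Theta(\phi,\partial_v\psi)=\sum_k(\partial_v\theta_k)\,\partial_k\phi\,\partial_k\psi .
\end{equation}
Thus a vector space of functions preserved by $\Theta$ and $\partial_v$ is also preserved by the bracket with coefficients $\partial_v\theta_k$.

\subsection{Stochastic differential equations}
We denote quadratic covariation by $[\cdot,\cdot]$. Part (i) below follows from the pathwise integral of \cite{Kar_95} and integration by parts. Part (ii) follows from the occupation times formula \cite[Ch.~VI, Cor.~1.6]{Rev_99}.

\begin{Lemma}\label{lem:ito}
(i) There is a single map on pairs of continuous paths which, applied to any two continuous semimartingales $Y,Z$ on any filtered probability space, returns $[Y,Z]$ almost surely (a.s.). (ii) Every continuous semimartingale $Y$ satisfies $\int 1_{\{Y(t)=0\}}\,d[Y,Y](t)=0$ a.s.
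\end{Lemma}

\subsection{Complex networks}
We consider directed graphs without loops on the nodes $1,\ldots,N$, with $N\ge2$. The set of nodes to which $k$ listens is $\sN_k^\ast$, and $\sS_i=\{k:i\in\sN_k^\ast\}$ is the set of nodes that listen to $i$. The graph is strongly connected if every nonempty set of nodes that contains $\sS_i$ whenever it contains $i$ is the set of all nodes.

A square matrix $M$ is called an {\em M-matrix} if its off-diagonal entries are nonpositive and $Mv>0$ for some $v>0$. The property passes to principal submatrices, and it is preserved under multiplication by positive diagonal matrices on either side. The next result is in \cite[Ch.~6]{Ber_94}.

\begin{Lemma}\label{lem:M}
The eigenvalues of an M-matrix have positive real parts, and its inverse has nonnegative entries.
\end{Lemma}

\subsection{Algebras of polynomials}
Let $\sB$ be a family of real polynomials on $\R^m$, and let $H(\xi)$ be the span of their gradients at $\xi$. The {\em rank} $r$ of $\sB$ is the maximum of $\dim H(\xi)$. The points where it is attained are {\em regular}, and they form a dense open set.

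The {\em saturation} $\bar\sB$ consists of the polynomials that can be added to $\sB$ without increasing its rank. Since minors of Jacobian matrices are polynomials, $\phi\in\bar\sB$ as soon as $\nabla\phi\in H$ on some nonempty open set. The saturation is an algebra of rank $r$, and it is {\em saturated}, i.e.\ equal to its own saturation. Near a regular point, all its elements are smooth functions of $r$ fixed elements of $\sB$. By the chain rule, a polynomial vector field or bracket that maps $\sB$ into $\bar\sB$ therefore preserves $\bar\sB$.

\section{Problem statement}\label{sec:problem}
We study networks of the form
\begin{equation}\label{eqn:net}
dx_k=u_k(t)\,dt+g_k(X)\,db_k,\qquad k=1,\ldots,N,
\end{equation}
where: (i) $x_k\in\R$ and $X=[x_1,\ldots,x_N]^T$; (ii) $b_1,\ldots,b_N$ are independent $d$-dimensional Brownian motions for a common filtration; (iii) $g_k:\R^N\to\R^{1\times d}$ is continuous; (iv) $u_k$ is any progressively measurable, locally integrable process. The drift $u_k$ may contain nonlinear node dynamics, coupling over another graph, hidden variables and external inputs. We put $q_k=\abs{g_k}^2$ and call $q=[q_1,\ldots,q_N]^T$ the {\em noise layer}.

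\begin{Definition}\label{def:layer}
The layer $q$ is {\em admissible} if, for some strongly connected graph and all $k$:
\begin{itemize}
\item[({\bf H1})] $q_k$ is real-analytic on $\R^N$ and depends only on the differences $z_j=x_j-x_k$, $j\in\sN_k^\ast$;
\item[({\bf H2})] $q_k=z^TC^kz+O(\abs{z}^3)$ as $z\to0$, where the symmetric matrix $C^k$ has nonnegative entries and a positive diagonal;
\item[({\bf H3})] if $j\in\sN_k^\ast$, then $q_k$ does not vanish identically on any line parallel to the $j$-th axis. Moreover, $q(X)=0$ only at consensus states.
\end{itemize}
\end{Definition}

The graph can be read off from $q$, since $\sN_k^\ast=\{j\ne k:\partial_jq_k\not\equiv0\}$. The basic example is
\begin{equation}\label{eqn:example}
g_k(X)\,db_k=\sum_{j\in\sN_k^\ast}h_{kj}(x_j-x_k)\,r_{kj}^Tdb_k
\end{equation}
on a strongly connected graph. Here each $h_{kj}$ is analytic, with $h_{kj}'(0)>0$ and $sh_{kj}(s)>0$ for $s\ne0$, and the $r_{kj}$ are unit vectors with $r_{kj}^Tr_{kl}\ge0$. Equal vectors give one noise per node, and orthogonal vectors give one noise per directed link, as in \cite{Li_14}. Only the last part of (H3) needs a comment. If $x_k$ is a largest coordinate, then $q_k\ge\sum_jh_{kj}(x_j-x_k)^2$. Hence $q(X)=0$ forces the maximum to spread over the graph.

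Without loss of generality, the curious node is node $1$. It cannot hope to learn the names of the others, which leads to the following definition.

\begin{Definition}
Two pairs $(q,X)$ and $(q',X')$, each made of a layer and a state, are {\em equivalent} if $N=N'$ and some permutation matrix $\Pi$ fixing node $1$ satisfies $X'=\Pi X$ and $q'(\Pi\,\cdot)=\Pi q(\cdot)$.
\end{Definition}

\section{Reconstructing the network from a single node}\label{sec:main}

\begin{Theorem}\label{thm:main}
Let $I$ be a compact time interval of positive length. There exists a map $\Psi$, depending only on $I$, with the following property. For every $N\ge2$, every admissible layer $q$ and every solution $X$ of (\ref{eqn:net}) on $I$, almost surely either $X(t)$ is a consensus state for all $t\in I$, or
$$
\Psi\big(x_1|_I,\,t\big)=\text{the equivalence class of }\big(q,X(t)\big)\qquad\text{for all }t\in I .
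$$
\end{Theorem}

The proof uses the bracket
$$
\Gamma(\phi,\psi)=\sum_{k=1}^Nq_k\,\partial_k\phi\,\partial_k\psi .
$$
A {\em word} is a formal expression built from $x_1$ by repeated use of $\Gamma$, such as $x_1$, $\Gamma(x_1,x_1)$ or $\Gamma(x_1,\Gamma(x_1,x_1))$. Given a layer, a word $w$ defines a function $w^q$ on $\R^N$. We omit the superscript when there is only one layer. The following rank condition is proved in Section \ref{sec:rank}.

\begin{Theorem}\label{thm:rank}
For every admissible layer there are $N$ words whose Jacobian determinant is not identically zero.
\end{Theorem}

Both proofs need two properties of the quadratic parts $q_k^\circ=z^TC^kz$, which are nonnegative because $q_k\ge0$.

\begin{Lemma}\label{lem:quad}
(i) If $q^\circ(v)=0$, then $v$ is a consensus state. (ii) Fix a node $i$ and put $a_k=\frac12\partial_i^2q_k^\circ$ and $y_k=-\frac12\partial_iq_k^\circ$. Then $a_k>0$ for $k\in\sS_i\cup\{i\}$, and $a_k=y_k=0$ for all other $k$. The matrix $(\partial_ly_k)_{k,l\in\sS_i}$ is an M-matrix. In particular, the linear forms $y_k$, $k\in\sS_i$, are independent.
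\end{Lemma}
\proof
Part (i) follows from the maximum argument used for (\ref{eqn:example}). For (ii), $a_i$ is the sum of the entries of $C^i$. If $k\in\sS_i$, then $a_k=C^k_{ii}$ and $y_k=\sum_{l\in\sN_k^\ast}C^k_{il}(x_k-x_l)$. So the matrix has nonpositive off-diagonal entries. Since $i\notin\sS_i$, its $k$-th row sum is at least $C^k_{ii}>0$.
\endproof

\proof[Proof of Theorem \ref{thm:main}]
{\bf Words can be measured.} By the Ito formula, $d[\phi(X),\psi(X)]=\Gamma(\phi,\psi)(X)\,dt$ for smooth $\phi$ and $\psi$, and the density is continuous in time. Applying Lemma \ref{lem:ito}(i) and differentiating, repeatedly, we obtain for each word a map $J_w$ on paths, independent of the network, such that a.s.
\begin{equation}\label{eqn:words}
w^q(X(t))=J_w(x_1|_I)(t)\qquad\text{for all words $w$ and all $t\in I$.}
\end{equation}

{\bf Nondegenerate states.} Call a state {\em nondegenerate} if at this state: (a) all $q_k$ are positive; (b) the gradients of the words span $\R^N$; (c) for every $i$, the numbers $\partial_i\log q_k$, $k\in\sS_i$, are nonzero and pairwise distinct.

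For distinct $k,l\in\sS_i$, the function $q_l\partial_iq_k-q_k\partial_iq_l$ is not identically zero. Otherwise its cubic Taylor term would vanish, and $q_k^\circ/q_l^\circ$ would not depend on $x_i$. Letting $x_i\to\infty$, this ratio would equal $a_k/a_l$, so that $y_k$ and $y_l$ would be proportional, contrary to Lemma \ref{lem:quad}. Let $P$ be the product of all these functions, of the $q_k$, of the $\partial_iq_k$ with $k\in\sS_i$, and of the determinant in Theorem \ref{thm:rank}. Then $P$ is analytic, $P\not\equiv0$, and every state with $P\ne0$ is nondegenerate. We claim that a.s.
\begin{equation}\label{eqn:dichotomy}
\text{for almost every $t\in I$, either $q(X(t))=0$ or $X(t)$ is nondegenerate.}
\end{equation}

Apply Lemma \ref{lem:ito}(ii) to $\phi(X)$, where $\phi$ ranges over $P,q_1,\ldots,q_N$ and all their partial derivatives. For almost every $t$ we obtain the following, with $x=X(t)$ and $K=\{j:q_j(x)>0\}$. If one of these functions vanishes at $x$, then so do its derivatives $\partial_j$, $j\in K$. By iteration and analyticity, the function then vanishes on $x+\R^K$. If $K$ were nonempty and proper, some $k\notin K$ would listen to some $j\in K$, and $q_k$ would vanish on a line forbidden by (H3). If $K$ contains all nodes, then $P(x)\neq0$. This proves (\ref{eqn:dichotomy}).

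In the next three steps, $x$ and $x'$ are nondegenerate states of admissible layers $q$ and $q'$, with $w^q(x)=w^{q'}(x')$ for every word. We show that $(q,x)$ and $(q',x')$ are equivalent.

{\bf Construction of a local isometry.} The Gram matrices $(\Gamma(w,\tilde w))_{w,\tilde w}$ at $x$ and $x'$ coincide. By (a) and (b) their ranks are $N$ and $N'$, so $N=N'$. Choose words $w_1,\ldots,w_N$ with a nonsingular Gram matrix. They are local coordinates at both points, and the vector fields $V_j=\Gamma(w_j,\cdot)$ form a frame at both points. Hence the time-one flow
$$
\chi(s)=\exp\Big(\sum_js_jV_j\Big)(x)
$$
is an analytic diffeomorphism near $s=0$, and so is its counterpart $\chi'$. The Taylor series of $w^q\circ\chi$ is $\sum_m\frac1{m!}(\sum_js_jV_j)^mw^q(x)$. Its coefficients are fixed linear combinations of values of words, so $w^q\circ\chi=w^{q'}\circ\chi'$.

Thus $\Phi=\chi'\circ\chi^{-1}$ maps $x$ to $x'$ and satisfies $w^{q'}\circ\Phi=w^q$ for all words. In particular $\Phi_1=x_1$. Also, $\Phi$ carries one bracket to the other on the coordinates $w_j$, hence on all smooth functions:
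\begin{equation}\label{eqn:isometry}
\sum_kq_k\,\partial_k\Phi_l\,\partial_k\Phi_m=\delta_{lm}\;q_l'\circ\Phi\qquad\text{near }x .
\end{equation}

{\bf The isometry acts node by node.} Say that node $i$ is {\em matched} if some component $\Phi_{i'}$ depends only on $x_i$ near $x$. Node $1$ is matched. Suppose that $i$ is matched. Taking $m=i'$ in (\ref{eqn:isometry}) gives $\partial_i\Phi_l=0$ for all $l\ne i'$. Differentiating (\ref{eqn:isometry}) with respect to $x_i$ then gives
$$
\sum_{k\ne i}(\partial_iq_k)\,\partial_k\Phi_l\,\partial_k\Phi_m=0\qquad\text{for distinct }l,m\ne i' .
$$
So the vectors $(\sqrt{q_k}\,\partial_k\Phi_l)_{k\ne i}$, $l\ne i'$, form an orthogonal basis of eigenvectors of $\diag(\partial_i\log q_k)_{k\ne i}$. For $k\in\sS_i$, the $k$-th eigenvalue is simple by (c). One of the vectors is therefore parallel to the $k$-th axis, and by continuity its index $l$ is constant near $x$. Hence $k$ is matched. By strong connectivity all nodes are matched. After a relabelling of the second network that fixes node $1$, each $\Phi_k$ depends only on $x_k$.

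{\bf The isometry is the identity.} By (H1), both layers are invariant under translation along $1_N$. By (\ref{eqn:lie}) and induction, the derivative along $1_N$ equals $1$ on the word $x_1$ and $0$ on every other word, in both networks. Since words provide coordinates, the differential of $\Phi$ maps $1_N$ to $1_N$. This means that $\partial_k\Phi_k=1$ for all $k$, so $\Phi$ is the translation by a vector $c$ with $c_1=0$. Now (\ref{eqn:isometry}) reads $q'(\cdot+c)=q$, first near $x$ and then everywhere by analyticity. Thus $q'(c)=q(0)=0$, and (H3) gives $c=0$. The two pairs are equivalent.

{\bf Conclusion.} Take any two admissible layers $q,q'$ and continuous paths $X,X'$ that satisfy (\ref{eqn:words}) and (\ref{eqn:dichotomy}) and have the same first component. Assume that $X$ is not always at consensus. The word $\Gamma(x_1,x_1)$ gives $q_1(X(t))=q_1'(X'(t))$. Hence, for almost every $t$, the two states are both nondegenerate or both at consensus. The first case occurs at some time, so after relabelling $q=q'$.

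Let $G$ be the finite group of permutations that fix node $1$ and preserve $q$. In both cases $X'(t)\in GX(t)$. This is a closed condition on $t$, so it holds on all of $I$. Consequently, among such pairs of a layer and a path, the first component determines the class of $(q,X(t))$ for every $t$. This defines $\Psi$.
\endproof

\begin{Corollary}\label{cor:singular}
Consider two solutions of (\ref{eqn:net}) with admissible layers, arbitrary drifts and deterministic initial states that are not consensus states. If $(q,X(0))$ and $(q',X'(0))$ are not equivalent, then the laws of $x_1$ and $x_1'$ on $[0,T]$ are mutually singular for every $T>0$.
\end{Corollary}
\proof
Otherwise a maximal coupling makes the two paths equal with positive probability. Extending it to a coupling of $X$ and $X'$ contradicts Theorem \ref{thm:main}.
\endproof

\section{The rank condition}\label{sec:rank}

The idea behind Theorem \ref{thm:rank} is as follows. An observer who can differentiate with respect to $x_i$ can also differentiate the bracket, by (\ref{eqn:lie}). For a quadratic layer this yields a bracket with constant coefficients and one with linear coefficients, both acting only on $i$ and its listeners. The next two lemmas show that these two brackets tell the listeners apart.

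Write $\Gamma_0(\phi,\psi)=\nabla\phi^T\nabla\psi$. Given an algebra $\sB$, write $\xi\sim\xi'$ if $\phi(\xi)=\phi(\xi')$ for all $\phi\in\sB$, and call the classes {\em fibers}. The first lemma is a polynomial counterpart of the existence of an affine leaf in an equidistant foliation \cite{Bol_07}.

\begin{Lemma}\label{lem:center}
Let $\sB$ be a saturated algebra on $\R^m$ preserved by $\Gamma_0$. Assume that no $v\ne0$ satisfies $\partial_v\phi\equiv0$ for all $\phi\in\sB$. Then the fiber of every regular point is compact. If $c$ is the center of the smallest ball containing such a fiber, then $\abs{\xi-c}^2\in\sB$.
\end{Lemma}
\proof
{\bf Transport of segments.} Let $\phi,\psi\in\sB$. Let $U$ be the smooth local solution of $\partial_tU+\frac12\Gamma_0(U,U)=0$ with $U(0,\cdot)=\phi$. Its characteristics are the lines $\xi+t\nabla\phi(\xi)$, travelled with velocity $\nabla U$. Differentiating the equation shows, by induction, that $\partial_t^jU(0,\cdot)\in\sB$ for all $j$. Therefore
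$$
\frac{d^j}{dt^j}\Big|_{t=0}\psi\big(\xi+t\nabla\phi(\xi)\big)=\big(\partial_t+\Gamma_0(U,\cdot)\big)^j\psi\,\Big|_{t=0}\in\sB .
$$
The Taylor series in $t$ is finite, so $\psi(\xi+\nabla\phi(\xi))\in\sB$. Since also $\abs{\nabla\phi}^2\in\sB$, we obtain:
\begin{itemize}
\item[({\bf T})] if $\xi\sim\xi'$ and $h\in H(\xi)$, there is $h'$ with $\abs{h'}=\abs{h}$ and $\xi+h\sim\xi'+h'$.
\end{itemize}

{\bf Equidistance.} The dimension of $H$ is the rank of a Gram matrix with entries in $\sB$, so it is constant on fibers. The fiber $F$ of a regular point, which we call a regular fiber, is thus a closed submanifold with normal spaces $H(\xi)$. Let $F'$ be any fiber and let $\zeta\in F'$. A point $\xi\in F$ nearest to $\zeta$ has $\zeta-\xi\in H(\xi)$. By (T), $\dist(\xi',F')\le\dist(\zeta,F)$ for all $\xi'\in F$. Taking the infimum over $\zeta$ shows that
\begin{equation}\label{eqn:equi}
\dist(\cdot,F')\text{ is constant on every regular fiber.}
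\end{equation}

{\bf Compactness.} Fix $\xi^0$ in a regular fiber $F$. By (\ref{eqn:equi}), every point at distance less than $1$ from $F$ is in the same fiber as a point of the unit ball around $\xi^0$. So each $\psi\in\sB$ is bounded on the unit neighborhood of $F$. As $\psi$ is a polynomial, its derivatives of all orders $j\ge0$ are then bounded on $F$.

Let $V$ be the common kernel of the linear forms that are bounded on $F$. We show, by induction on the degree, that a polynomial $\psi$ with all derivatives bounded on $F$ is invariant under translations by $V$. Its first derivatives are invariant by induction, so $\partial_v\psi$ is constant for each $v\in V$. Hence $\psi-\ell$ is invariant for some linear form $\ell$. Then $\psi-\ell$ is a polynomial in forms that are bounded on $F$. It follows that $\ell$ is bounded on $F$ and vanishes on $V$, which completes the induction. The hypothesis of the lemma now gives $V=\{0\}$, so $F$ is bounded.

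{\bf The center.} Let $\rho(\zeta)=\max_{\xi\in F}\abs{\xi-\zeta}$. This function is continuous, tends to infinity with $\abs{\zeta}$, and has the unique minimizer $c$. If $F'$ is a regular fiber, a longest segment from $F'$ to $F$ is normal to $F'$. By (T), $\rho$ is constant on $F'$. Take regular points $\zeta_j\to c$. Their fibers $F_j$ lie in the sets $\{\rho=\rho(\zeta_j)\}$, which shrink to $c$. Therefore $\dist(\cdot,F_j)\to\abs{\cdot-c}$, and by (\ref{eqn:equi}) the limit is constant on regular fibers. So the gradient of $\abs{\xi-c}^2$ lies in $H(\xi)$ at regular points, and saturation concludes the proof.
\endproof

\begin{Lemma}\label{lem:split}
Let $\sB$ be a saturated algebra on $\R^m$, preserved by $\Gamma_0$ and by a bracket $\Gamma_1$ with affine coefficients $\lambda_k(\xi)$. Let $Z$ be a nonempty set of indices such that $R=\sum_{k\in Z}\xi_k^2\in\sB$ and $M=(\partial_l\lambda_k)_{k,l\in Z}$ is an M-matrix. Then $\xi_k\in\sB$ for all $k\in Z$.
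\end{Lemma}
\proof
We argue by induction on the size of $Z$.

{\bf Reductions.} The field $\frac12\Gamma_0(R,\cdot)=\sum_{k\in Z}\xi_k\partial_k$ preserves $\sB$. So $\sB$ contains the components of its elements that are homogeneous in $\xi_Z$. If $\phi,\psi\in\sB$ are homogeneous polynomials in $\xi_Z$ alone, the component of $\Gamma_1(\phi,\psi)$ of degree $\deg\phi+\deg\psi-1$ is $\sum_{k\in Z}(M\xi_Z)_k\,\partial_k\phi\,\partial_k\psi$. Replacing $\sB$ by the saturated algebra $\sB\cap\R[\xi_Z]$, we may assume that $Z=\{1,\ldots,m\}$ and $\lambda(\xi)=M\xi$.

Suppose that $\sum_kd_k\xi_k^2\in\sB$ for some nonconstant vector $d$. Repeated use of $\Gamma_0$ gives $\sum_kd_k^j\xi_k^2\in\sB$ for all $j\ge0$. By interpolation, $\sum_{k\in Z'}\xi_k^2\in\sB$ for each level set $Z'$ of $d$, and the induction hypothesis applies to these sets. So we may also assume that
\begin{equation}\label{eqn:irreducible}
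\sum_kd_k\xi_k^2\in\sB\quad\text{only if}\quad d_1=\cdots=d_m .
\end{equation}

{\bf A linear form, by blow-up.} The cubic $Q=\frac14\Gamma_1(R,R)=\sum_k(M\xi)_k\xi_k^2$ lies in $\sB$. Hence the vector field $E=\Gamma_0(Q,\cdot)-\Gamma_1(R,\cdot)$ preserves $\sB$. Its flow is
$$
\dot\xi=M^T[\xi_1^2,\ldots,\xi_m^2]^T .
$$
Choose $v>0$ with $Mv\ge1_m$. Along every solution, $\frac{d}{dt}v^T\xi\ge\abs{\xi}^2$. Start from a regular point with $v^T\xi(0)>0$. This solution blows up at a finite time $T$. Since $\vert\dot\xi\vert\le\abs{M}\abs{\xi}^2$, we have $\int_0^T\abs{\xi}^2ds=\infty$.

Let $t<T$, and let $\xi'$ be another solution with $\xi'(t)\sim\xi(t)$. The analytic functions $R(\xi'(s))$ and $R(\xi(s))$ have the same derivatives at $s=t$, because $E^jR\in\sB$ for all $j$. So they coincide, and $\xi'$ extends to $[0,t]$. It follows that
$$
v^T\xi'(t)\ge-\abs{v}\abs{\xi(0)}+\int_0^t\abs{\xi(s)}^2ds ,
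$$
which is positive for $t$ near $T$. By analyticity, we can choose such a $t$ with $\xi(t)$ regular. The whole fiber of $\xi(t)$ then lies in the half-space $\{v^T\xi>0\}$. Lemma \ref{lem:center} applies, since $R\in\sB$. The center $c$ of this fiber belongs to its convex hull, so $c\ne0$. Subtracting $\abs{\xi-c}^2$ from $R$ gives $c^T\xi\in\sB$.

{\bf Power sums.} The derivative $\partial_c=\Gamma_0(c^T\xi,\cdot)$ preserves $\sB$. By (\ref{eqn:lie}) with $\phi=\psi=R$, we get $\sum_k(Mc)_k\xi_k^2\in\sB$. In view of (\ref{eqn:irreducible}), we can rescale $c$ so that $Mc=1_m$. Then $c>0$ by Lemma \ref{lem:M}.

The linear vector field $D=\Gamma_1(c^T\xi,\cdot)$ preserves $\sB$, and its matrix $\diag(c)M$ is an M-matrix. The eigenvalues of $D$ on the space of cubic forms are sums of three eigenvalues of this matrix, so they are nonzero. Thus $D$ is invertible on cubic forms, and it maps the cubic forms in $\sB$ onto themselves. Since $D(\sum_k\xi_k^3/c_k)=3Q$, we conclude that $\sum_k\xi_k^3/c_k\in\sB$.

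Bracketing with this cubic shows that the field $\sum_k(\xi_k^2/c_k)\partial_k$ preserves $\sB$. Applying it repeatedly to $R$, we obtain
$$
\sum_kc_k^2\,(\xi_k/c_k)^j\in\sB\qquad\text{for all }j\ge2 .
$$
By the Vandermonde determinant, these polynomials have rank $m$. As $\sB$ is saturated, it contains every polynomial.
\endproof

\proof[Proof of Theorem \ref{thm:rank}]
{\bf Reduction to quadratic layers.} As $\epsilon\to0$, the layer $q^\epsilon(X)=\epsilon^{-2}q(\epsilon X)$ converges to $q^\circ$ with all its derivatives. A word in which $x_1$ occurs $j$ times satisfies $w^{q^\epsilon}(X)=\epsilon^{-j}w^q(\epsilon X)$. A Jacobian determinant that vanishes identically for $q$ therefore does so for $q^\circ$. We may thus assume that $q=q^\circ$. Words are then polynomials. Their saturation $\sA$ is preserved by $\Gamma$, and we must show that its rank is $N$.

{\bf No invisible lines.} Every variable occurs in some word. Indeed, suppose that $\partial_lw\equiv0$ for all words. Then
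$$
0=\partial_l^2\,\Gamma(w,w)=\sum_k(\partial_l^2q_k)(\partial_kw)^2 ,
$$
so $\partial_kw\equiv0$ for all $k\in\sS_l$ and all words. By strong connectivity this would reach node $1$, which is absurd.

Fix a point $x^0$ such that, for each $k$, some word has $\partial_kw(x^0)\ne0$. We claim that
\begin{equation}\label{eqn:nolines}
\text{there is no $v\ne0$ such that all words are constant on $x^0+\R v$.}
\end{equation}
Such a $v$ would have $v_1=0$. By Lemma \ref{lem:quad}(i), $q_k(v)>0$ for some $k$. Choose $w$ with $\partial_kw(x^0)\ne0$. Then the word $\Gamma(w,w)\ge q_k(\partial_kw)^2$ is unbounded on the line, a contradiction.

It now suffices to prove that every $\partial_k$ preserves $\sA$. In that case $\sA$ is invariant under translations, by Taylor's formula. The span of its gradients is then the same at all points, and it equals $\R^N$ by (\ref{eqn:nolines}).

The derivative $\partial_1$ preserves $\sA$, because $\partial_1\phi=\Gamma(x_1,\phi)/\Gamma(x_1,x_1)$ and $\sA$ is saturated. We assume that $\partial_i$ preserves $\sA$ and deduce the same for all $k\in\sS_i$. Strong connectivity will then finish the proof.

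{\bf Full rank on a slice.} Let $S=\sS_i\cup\{i\}$, and let $a_k,y_k$ be as in Lemma \ref{lem:quad}. By (\ref{eqn:lie}), $\sA$ is preserved by the brackets with coefficients $y_k$ and $a_k$. Both involve only the derivatives $\partial_k$, $k\in S$. They therefore preserve the saturation $\sB$ of the restriction of $\sA$ to the slice $x^0+\R^S$, and so does $\partial_i$.

In the coordinates $\xi_k=x_k/\sqrt{a_k}$ on the slice, one bracket is $\Gamma_0$, and the other has the affine coefficients $\lambda_k=y_k/a_k$. By (\ref{eqn:nolines}), Lemma \ref{lem:center} applies. After a translation of the coordinates, $\abs{\xi}^2\in\sB$. Applying $\partial_i$ gives $\xi_i\in\sB$, and hence $\sum_{k\in\sS_i}\xi_k^2\in\sB$. By Lemma \ref{lem:quad}(ii), we can use Lemma \ref{lem:split} with $Z=\sS_i$. So $\sB$ contains every $\xi_k$, $k\in S$, and the restriction of $\sA$ to the slice has full rank.

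{\bf Back to the whole space.} Choose $\pi=[\phi_1,\ldots,\phi_r]^T$ with entries in $\sA$ and with the same rank $r$ as $\sA$. Let $F$ be the matrix with columns $\sqrt{a_k}\,\partial_k\pi$, $k\in S$, and let $\Lambda=\diag(\lambda_k)_{k\in S}$. By the previous step and Lemma \ref{lem:quad}(ii), there is a dense open subset of $\R^N$ on which $d\pi$ has rank $r$, the columns of $F$ are independent, and the $\lambda_k$, $k\in\sS_i$, are distinct. At a point of this set, let a dot denote differentiation along a vector in the kernel of $d\pi$.

The entries of $FF^T$, of $F\Lambda F^T$ and of the $i$-th column of $F$ belong to $\sA$, so their dotted derivatives vanish. From $\dot FF^T+F\dot F^T=0$ we get $\dot F=F\Omega$ with $\Omega$ skew-symmetric. The second matrix then gives
$$
\Omega\Lambda-\Lambda\Omega+\dot\Lambda=0 ,
$$
whose off-diagonal entries show that $\Omega_{kl}=0$ for $k,l\in\sS_i$. The $i$-th column of $\Omega$ vanishes too. By skew-symmetry $\Omega=0$, and so $\dot F=0$. This says that $\partial_k\phi_j\in\sA$ for all $j$ and all $k\in S$. Since $\sA$ is the saturation of $\{\phi_1,\ldots,\phi_r\}$, each of these $\partial_k$ preserves $\sA$.
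\endproof

\section{Remarks}\label{sec:remarks}

\begin{itemize}
\item Strong connectivity is necessary if every node is to reconstruct the network. Take a linear layer and zero drift. If no directed path carries information from $l$ to node $1$, then $x_l(0)$ has no effect on $x_1$.
\item State dependence is essential. If $q_1$ is a positive constant and $u_1$ is bounded, then by Girsanov's theorem the law of $x_1-x_1(0)$ on $[0,T]$ has the same null sets as that of a scaled Brownian motion, whatever the rest of the network is. The information leaks through the mechanism that switches the noise off at consensus.
\item Adding independent additive noise to a linear layer does not restore privacy. Theorem \ref{thm:main} also holds for the layers $q_k=q_k^\circ+\alpha_k$, with unknown constants $\alpha_k\ge0$. In the proofs, let $\epsilon\to\infty$ instead of $\epsilon\to0$, and use terms of highest degree instead of lowest. To get $c=0$ in Section \ref{sec:main}, note that $\sum_kq_k$ is minimal exactly at consensus states.
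\item Theorem \ref{thm:main} extends to $x_k\in\R^n$ for the layers (\ref{eqn:example}) with $h_{kj}(s)=w_{kj}s$ and scalar weights $w_{kj}>0$. Apply it to the scalar networks $(\theta^Tx_k)_k$, $\theta\in\mathbb Q^n$. At each time one permutation serves for all $\theta$, because finitely many proper subspaces of $\R^n$ cannot cover $\mathbb Q^n$.
\item The drifts are not recovered. If the layer has symmetries fixing node $1$, the relabelling may change with time. If it has none, a node that knows the labelled layer learns the labelled state.
\item Observation is assumed to be exact, and we give no error bounds for sampled data. However, by Corollary \ref{cor:singular} and martingale convergence, the total variation distance between the laws of the samples on finer and finer dyadic grids tends to $1$. So no $(\varepsilon,\delta)$-differential privacy guarantee with $\delta<1$ can hold for such a pair uniformly in the sampling rate.
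\end{itemize}

\section{Layers that induce synchronization}\label{sec:sync}

We first show that admissible layers can do the job for which noise layers were introduced. Consider
\begin{equation}\label{eqn:control}
dx_k=f(t,x_k)\,dt+\sum_{j\in\sN_k^\ast}w_{kj}(x_j-x_k)\,db_k,\qquad x_k\in\R^n,
\end{equation}
with independent scalar Brownian motions, on a strongly connected graph. Number the nodes along a spanning tree, so that each $k\ge2$ has a parent $p(k)\in\sN_k^\ast$ with $p(k)<k$.

\begin{Theorem}\label{thm:sync}
Let $\kappa>0$ and $\kappa^2>2K_f$. There exists $\epsilon\in(0,1]$, depending only on $N$, $\kappa$ and $K_f$, with the following property. Assume that:
\begin{enumerate}
\item $f$ is continuous, locally Lipschitz in the state, and satisfies $(x-y)^T[f(t,x)-f(t,y)]\le K_f\abs{x-y}^2$ for all $t,x,y$;
\item $w_{kp(k)}=\kappa$ for $k\ge2$, and $0<w_{kj}\le\epsilon$ on all other links.
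\end{enumerate}
Then (\ref{eqn:control}) satisfies $\limsup_{t\to\infty}\frac1t\log\abs{x_k(t)-x_l(t)}<0$ a.s., for all $k,l$.
\end{Theorem}
\proof
We use the standard device of a Lyapunov function of small degree \cite{Mao_97}. Solutions are global and unique by Hypothesis 1, and they remain synchronized once they are. Put $e_k=x_k-x_{p(k)}$, $e=(e_2,\ldots,e_N)$, $Z_1=\epsilon e$ and $Z_k=(\epsilon e,e_2,\ldots,e_k)$. The weak links contribute noise of size $O(\abs{Z_1})$. Hence, with $B=[b_1,\ldots,b_N]^T$ and $k\ge2$,
$$
dZ_k=A_k\,dt-\kappa Z_k\,db_k+G_k\,dB,\qquad Z_k^TA_k\le K_f\abs{Z_k}^2,\qquad\abs{G_k}\le C\abs{Z_{k-1}},
$$
where $C$ depends only on $N$ and $\kappa$. Choose $s\in(0,1)$ with $\gamma=s[(1-s)\kappa^2/2-K_f]>0$, and let $L$ denote the Ito drift. Since $\abs{Z_{k-1}}\le\abs{Z_k}$, for $e\ne0$ we have
$$
L\abs{Z_k}^s\le-\gamma\abs{Z_k}^s+C'\abs{Z_k}^{s-1}\abs{Z_{k-1}}\le-\gamma\abs{Z_k}^s+C'\abs{Z_{k-1}}^s ,
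$$
with $C'>0$ depending only on $N$ and $\kappa$. Let $\theta=\gamma/(2C')$ and $V=\sum_{k=2}^N\theta^k\abs{Z_k}^s$. Then $LV\le-\frac\gamma2V+\frac\gamma2\theta\abs{Z_1}^s$, and $\abs{Z_1}^s\le\epsilon^s\theta^{-N}V$. If $\epsilon^s\le\theta^{N-1}/2$, we get $LV\le-\frac\gamma4V$. So $\exp(\gamma t/4)V$ is a nonnegative local supermartingale, and it is a.s.\ bounded.
\endproof

By Theorem \ref{thm:main} and its vector version, every node of this network can reconstruct all the others while synchronization takes place.

The control layer of \cite{Rus_16} uses a single scalar Brownian motion instead, and Theorem \ref{thm:main} does not cover it. For each state component it reads
\begin{equation}\label{eqn:common}
dX=u(t)\,dt-L^\ast X\,db ,
\end{equation}
where $L^\ast$ is the Laplacian of an undirected graph, with the gain absorbed into the weights. Let $m_j=((L^\ast)^jX)_1$. These quantities describe the part of $X$ that is observable from node $1$ in the noise-free system $\dot X=-L^\ast X$.

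\begin{Theorem}\label{thm:common}
For (\ref{eqn:common}), the path $x_1|_I$ a.s.\ determines $m_j(t)$ for all $j\ge0$ and $t\in I$. If $u=0$, the path depends on $X(0)$ only through the numbers $m_j(0)$.
\end{Theorem}
\proof
Covariations are now given by a bilinear operation $\Gamma$, a derivation in each argument, with $\Gamma(m_j,m_l)=m_{j+1}m_{l+1}$. Words can be measured as before. Put $\nu_j=m_1^jm_j$. Then
$$
\nu_1=\Gamma(x_1,x_1),\qquad\Gamma(x_1,\nu_1)=2m_2\nu_1,\qquad\Gamma(x_1,\nu_j)=jm_2\nu_j+\nu_{j+1}.
$$
By induction, each $\nu_j$ is a polynomial in words and $1/\nu_1$. Where $m_1\ne0$, we therefore know the sequence $(\operatorname{sign}m_1)^jm_j$. For $j\ge1$, $m_j$ is a linear combination of powers $\lambda^j$ with $\lambda>0$. Geometric sequences with distinct nonzero ratios are independent, so the sign is determined as well. At almost every time with $m_1=0$, repeated use of Lemma \ref{lem:ito}(ii) gives $m_j=0$ for all $j\ge1$. Continuity covers the remaining times. Finally, if $u=0$, then $X(t)=\exp(-L^\ast b(t)-\frac t2(L^\ast)^2)X(0)$, which gives the last statement.
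\endproof

\section{Application to collective decision making}\label{sec:decision}

The decision process proposed in \cite{Rus_16} is
$$
dx_k=\Big[x_k-x_k^3+\sum_{j\in\sN_k}(x_j-x_k)\Big]dt+(x_k-\bar x)\,db_k,\qquad\bar x=\frac1N\sum_jx_j ,
$$
where $x_k$ is the opinion of agent $k$ and the sets $\sN_k$ describe a communication graph. Its noise layer is of the form (\ref{eqn:example}) on the complete graph. Although each agent's noise involves the others only through their mean, Theorem \ref{thm:main} shows that an agent learns the size of the group and the unordered list of all opinions, unless the group already agrees. This holds even when the communication graph has no edges.

Here the reconstruction is explicit. Let $\eta_k=x_k-\bar x$ and $P_j=\sum_k\eta_k^j$. Where $\eta_1\ne0$, the identities
$$
\Gamma(x_1,x_1)=\eta_1^2,\qquad\Gamma(x_1,\eta_1^2)=2\Big(1-\frac1N\Big)\eta_1^3
$$
give $N$ and $\eta_1$, and hence $\bar x$. Where $\eta_1=0$, we have $\bar x=x_1$. Next, $P_1=0$ and
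$$
P_2=N^2\,\Gamma(\bar x,\bar x),\qquad P_{j+1}=\frac Nj\,\Gamma(\bar x,P_j)+\frac{P_2P_{j-1}}N\quad(j\ge2).
$$
Newton's identities turn $P_1,\ldots,P_N$ into the polynomial whose roots are $\eta_1,\ldots,\eta_N$. By comparison, on the same layer with a common Brownian motion and zero drift, Theorem \ref{thm:common} shows that the path of an agent depends on the other opinions only through their mean.

\section{Conclusions}
We proved that an admissible layer of independent, state-dependent noises makes the layer and the state observable from any single node, up to relabelling and whatever the drifts are. Such a layer can synchronize a network, but it cannot hide the states from a participant who observes its own path exactly. Questions left open include: (i) what a node learns about upstream nodes that it does not influence; (ii) whether the mean of the states alone determines the network; (iii) noises that are only partly correlated across nodes; (iv) whether non-analytic intensities, such as quantized ones, can reconcile noise-induced synchronization with privacy.

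\end{document}
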